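# Graphon Particle Systems with Measurable Noise: Exact Law of Large Numbers and Mean-Square Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent Brownian motions cannot depend measurably on a continuum of labels, so the mean field term of a graphon particle system is normally an average of laws. We ask whether it can be an average of the realized states if independence is dropped, while every particle is still driven by a Brownian motion of one common filtration. We answer this for systems with Lipschitz time-varying random coefficients and an invertible diffusion coefficient that is $C^2$ in the state. Fix a closed set $S$ of observation times. A measurable noise under which the observed paths of each type of particle have exactly their expected distribution exists if and only if $S$ is Lebesgue null and the labels carry a uniform variable independent of the type. The second condition can always be met by a measure-preserving relabelling. The noise is built from one $2n$-dimensional Brownian motion and one uniform variable, and it makes the distribution of the current states exact at all times. After the relabelling, the discrete-time network converges to the graphon particle system in mean square. Without relabelling this can be impossible: for noisy distributed stochastic gradient descent over a graphon with an injective integral operator, it fails for every coupling of the noises. Finally, mean-square convergence and the law of large numbers on the whole path space never hold together unless the diffusion term vanishes.

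## I. Introduction

In a finite network, a particle responds to a weighted average of the realized states of its neighbours. In the continuum limit, this average is replaced by its expectation, on the ground that independent noises cancel. On $[0,1]$ with Lebesgue measure the cancellation cannot be taken literally, because almost all members of a jointly measurable family of pairwise independent random variables are constant ([2], [3]). We show that it can be made literal without independence, and we determine how much of a trajectory it can cover.

### A. Related Work

The literature on graphon particle systems treats measurability in three ways.

- Bayraktar, Chakraborty and Wu [4] and Chen, Li and Zong [1] keep independent noises and integrate only the laws. For this purpose all particles may also be driven by the same Brownian motion, as in Zhou [5].
- Sun [3] obtains an exact law of large numbers on a Fubini extension of the product space. He also shows that essential pairwise independence is necessary if the law is required in every coalition. Such extensions are used for graphon systems in [6] and [7].
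- The noise may be given a common or spatially correlated part, as in [8] and [9]. The realized mean field is then random in general.

The closest earlier result is static. Feldman and Gilles [10] observed that rotating the labels by one uniform variable gives a measurable, dependent family with no aggregate uncertainty. On Wiener space this produces processes that each have the Brownian law. However, they are not Brownian motions of any common filtration (see Lemma 2.1), so the Itô calculus of the coupled network is lost. We use their rotation for the initial data. Our condition on the labels is a form of the nowhere equivalence condition of He, Sun and Sun [11].

The dynamic part of our construction has two antecedents. Stochastic flows with divergence-free vector fields preserve a measure [12], the canonical flow on a frame bundle being a model example [13]. Also, the score of a diffusion is the drift that its Brownian motion acquires under time reversal [14]. To our knowledge, the existence of measurable Brownian noise with an exact law of large numbers has not been studied for graphon or McKean–Vlasov systems.

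### B. Motivations and Models

Let $A$ be a graphon. Chen, Li and Zong [1] study the following system in $\mathbb R^n$, for $p\in[0,1]$ and $t\in[0,T]$:

$$
\begin{aligned}
dz_p(t)=\Big[&\int_0^1A(p,q)\int_{\mathbb R^n} F(t,p,q,z,z_p(t))\,\mu_{t,q}(dz)\,dq\\
&+G(t,p,\eta_p(t),z_p(t))\Big]dt+H(t,p,\eta_p(t),z_p(t))\,dw_p(t).
\end{aligned}\tag{1}
$$

Here $\mu_{t,q}$ is the law of $z_q(t)$, and $\eta_p$ is a continuous exogenous process. The laws of $z_p(0)$ and $\eta_p$ are given.

We call the inputs $\{(z_p(0),\eta_p,w_p),\ p\in[0,1]\}$ *admissible* if they are defined on one complete filtered space $(\Omega,\mathcal F,\{\mathcal F_t\},P)$ and, for each $p$:

- $z_p(0)$ is $\mathcal F_0$-measurable, $\eta_p$ is adapted, and both have the given laws;
- $w_p$ is a standard $\mathcal F_t$-Brownian motion;
- $z_p(0)$, $\eta_p$ and $w_p$ are independent.

Nothing is assumed about the dependence between different labels. The independent inputs of [1] are admissible, and all admissible inputs give the same path laws $\mu_p=\mathcal L(z_p)$.

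**Example 1.** For $F=G=0$, $H=I$ and $z_p(0)=0$, we have $z_p=w_p$.

**Example 2.** The distributed stochastic gradient descent (SGD) algorithm for minimizing $\int_0^1V(p,z)dp$ is

$$
dz_p=\alpha_1(t)\int_0^1A(p,q)\big(E[z_q]-z_p\big)dq\,dt-\alpha_2(t)\nabla_zV(p,z_p)dt-\alpha_2(t)\Sigma_1dw_p,\tag{2}
$$

with continuous positive gains $\alpha_1$ and $\alpha_2$.

Let $\underline t=\frac Tk\lfloor kt/T\rfloor$. The discrete-time network with $N$ nodes and $k$ steps, interpolated as in [1], starts from $z_i^{N,k}(0)=z_{i/N}(0)$ and satisfies

$$
\begin{aligned}
dz_i^{N,k}(t)=\Big[&\frac1N\sum_{j=1}^NA\big(\tfrac iN,\tfrac jN\big)F\big(\underline t,\tfrac iN,\tfrac jN,z_j^{N,k}(\underline t),z_i^{N,k}(\underline t)\big)+G\big(\underline t,\tfrac iN,\eta_{i/N}(\underline t),z_i^{N,k}(\underline t)\big)\Big]dt\\
&+H\big(\underline t,\tfrac iN,\eta_{i/N}(\underline t),z_i^{N,k}(\underline t)\big)dw_{i/N}(t).
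\end{aligned}\tag{3}
$$

Put $\hat z_p^{N,k}=z^{N,k}_{\lceil Np\rceil}$ for $p>0$. Theorem 3.1 of [1] concerns the two errors

$$
\mathcal W_{N,k}=E\Big[W_1\Big(\frac1N\sum_{i=1}^N\delta_{z_i^{N,k}},\int_0^1\mu_p\,dp\Big)\Big],\qquad
\mathcal D_{N,k}=\int_0^1E\big[\|\hat z_p^{N,k}-z_p\|_{*,T}^2\big]dp .
$$

The last integral is read as an upper integral if necessary.

That theorem asserts that $\mathcal W_{N,k}$ vanishes in the limit, and that $\mathcal D_{N,k}$ does too when $z_p(0)$ and $\eta_p$ are deterministic. The two assertions need different noises. For independent inputs, Example 1 gives $\mathcal D_{N,k}\ge2nT$, and the proof of the second assertion in [1] in fact takes $w_p$ not to depend on $p$. With that choice the realized mean field is random.

This suggests a question. Is there any admissible noise that is regular enough in $p$ to be approximated by finitely many nodes, and that still cancels exactly in the mean field? If so, can it make both errors vanish?

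### C. Contributions

Theorem 2.1 characterizes the existence of measurable noise with an exact law of large numbers, when $H$ is invertible and $C^2$ in the state. In Example 1 it gives a jointly measurable family of Brownian motions of one filtration such that, almost surely,

$$
\int_0^1\delta_{w_p(t)}\,dp=\mathcal N(0,tI)\qquad\text{for all }t\in[0,T].
$$

Exactness can be extended to the joint distribution on any closed null set of times, including a Cantor set of dimension one. On a set of positive measure it fails already for second moments.

In the construction, each particle rotates a common complex Brownian motion by a private angle. The angle is driven by the score of the particle's transition density, which keeps the angles uniformly distributed among the particles at each position. The main difficulty is that the score is singular just after the observation times. The states might then fail to be functions of the label and the common noise, as in Tsirelson's example [15]. We prevent this by renewing the angles at a rapidly increasing frequency.

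Section II states these results. Section III applies them to (3) and to the SGD algorithm, and Section IV concludes. The proofs are in the appendices.

We write $\mathcal C_T^n$ for the continuous paths from $[0,T]$ to $\mathbb R^n$, with the uniform norm $\|\cdot\|_{*,T}$. Wasserstein distances between path laws refer to the uniform norm. Matrices carry the Frobenius norm, $|S|$ is Lebesgue measure, $\mathbb T=\mathbb R/\mathbb Z$, and $\mathrm i$ is the imaginary unit. A $\mathbb C^n$-Brownian motion has independent standard real and imaginary parts.

## II. The Exact Law of Large Numbers

The first assumption collects the hypotheses of Theorem 3.1 of [1].

**Assumption 2.1.**

(i) The graphon $A$ is continuous. The functions $F,G,H$ are Lipschitz in their two vector arguments $x,y$, uniformly in time and labels. After division by $1+\|x\|+\|y\|$, they are continuous in time and labels, uniformly in $x,y$.

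(ii) The laws of $z_p(0)$ and $\eta_p$ are continuous in $p$ for the 2-Wasserstein distance. The process $\eta_p$ is mean-square continuous in $t$, uniformly in $p$. For some $\upsilon>0$,
$$\sup_{t,p}E\big[\|z_p(0)\|^{2+\upsilon}+\|\eta_p(t)\|^{2+\upsilon}\big]<\infty .$$

**Assumption 2.2.** The matrix $H(t,p,x,z)$ is always invertible. Its first two derivatives in $z$ exist and are jointly continuous.

For (2), Assumption 2.2 only requires $\Sigma_1$ to be invertible.

Under Assumption 2.1, Theorem 2.1 of [1] gives unique laws $\mu_p$, with $\sup_pE[\|z_p\|_{*,T}^{2+\upsilon}]<\infty$. Once these laws are inserted, (1) reads

$$
dz_p=b(t,p,\eta_p(t),z_p)\,dt+H(t,p,\eta_p(t),z_p)\,dw_p,\tag{4}
$$

where $b$ is deterministic, continuous, and Lipschitz in its vector arguments.

We call the solution *measurable* if some jointly measurable map $[0,1]\times\Omega\to\mathcal C_T^n$ equals $z_p$ almost surely for almost every $p$. Pathwise integrals over labels refer to this version.

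A *type map* is a continuous map $\tau$ from $[0,1]$ onto a metric space $\mathsf X$ such that $A,F,G,H$ and the laws of $z_p(0)$ and $\eta_p$ depend on the labels only through their types. The identity is always a type map. A constant map is one for a homogeneous system.

Let $S\subset[0,T]$ be closed, with $0,T\in S$, and put
$$\pi_tz=(z(s\wedge t))_{s\in S}\in C(S,\mathbb R^n).$$
Thus $\pi_tz$ records the current state and all past observations. A measurable solution is *exact on $S$* if, almost surely,

$$
\int_0^1\delta_{(\tau(p),\,\pi_tz_p)}\,dp=\int_0^1\mathcal L\big(\tau(p),\pi_tz_p\big)\,dp\qquad\text{for all }t\in[0,T].\tag{5}
$$

Since (5) is an identity between measures, it can be applied to test functions that depend on $\omega$. So an exact solution satisfies

$$
dz_p=\Big[\int_0^1A(p,q)F(t,p,q,z_q(t),z_p(t))\,dq+G(t,p,\eta_p,z_p)\Big]dt+H(t,p,\eta_p,z_p)\,dw_p.\tag{6}
$$

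The interaction in (6) is a Lebesgue integral of the realized states.

**Theorem 2.1.** *Let Assumptions 2.1–2.2 hold and let $\tau$ be a type map. There exist admissible inputs whose solution is measurable and exact on $S$ if and only if both of the following hold:*

*(a) $|S|=0$;*

*(b) there is a Borel map $v:[0,1]\to[0,1]$ which, under Lebesgue measure, is uniformly distributed and independent of $\tau$.*

*In this case $\{\mathcal F_t\}$ can be taken to be generated by one uniform variable and one $2n$-dimensional Brownian motion, with $(\eta_p,w_p,z_p)$ jointly measurable. If $v$ is continuous, $p\mapsto(\eta_p,w_p,z_p)\in\mathcal C_T^{3n}$ can also be taken continuous in probability.*

The proof is in Appendix A. The necessity of (a) comes from the next lemma, which is proved there as well and allows a degenerate diffusion coefficient.

**Lemma 2.1.** *Let Assumption 2.1 hold, and consider admissible inputs with a measurable solution. If $\int_0^1z_p(s)^{\mathsf T}z_p(t)\,dp$ is almost surely constant for all $s,t\in S$, then*
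$$
E\int_S\|H(t,p,\eta_p(t),z_p(t))\|^2dt=0\qquad\text{for almost every }p .
$$

**Remark 2.1.** A homogeneous system satisfies (b) with constant $\tau$ and $v(p)=p$.

For a general system, let $(\tau,v):[0,1]\to[0,1]^2$ be the Hilbert curve, which is continuous and preserves Lebesgue measure. Replace each label $p$ in the data by $\tau(p)$, and call the result the *relabelled system*. It inherits Assumptions 2.1–2.2 and satisfies (b) with a continuous $v$. Its graphon $A(\tau(p),\tau(q))$ represents the same graph limit as $A$. Its laws are $\mu_{\tau(p)}$, so $\int_0^1\mu_p\,dp$ is unchanged.

**Remark 2.2.** Take Example 1 with $n=1$ and $S=\{0,T\}$. Between two renewals of its angle $y_p$, particle $p$ follows
$$
dw_p=\cos y_p\,dB^1+\sin y_p\,dB^2,\qquad dy_p=-\frac{w_p}{t}\big(\cos y_p\,dB^2-\sin y_p\,dB^1\big),
$$
where $(B^1,B^2)$ is common to all particles. In the general construction, the whole path of $\eta_p$ is $\mathcal F_0$-measurable. This is admissible, since the model asks only that $\eta_p$ be adapted and independent of $w_p$.

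## III. Spatio-Temporal Approximation in Mean Square

### A. Approximation of the Graphon Particle System

No coupling of the noises makes both errors small.

**Theorem 3.1.** *Let Assumption 2.1 hold and let the inputs be admissible. If $\mathcal W_{N,k}\to0$ and $\mathcal D_{N,k}\to0$ along the same sequence of pairs $(N,k)$, then*
$$E\int_0^T\|H(t,p,\eta_p(t),z_p(t))\|^2dt=0\qquad\text{for almost every }p.$$

By a diagonal argument, this covers the iterated limits $\lim_N\lim_k$ used in [1]. Mean-square convergence is, however, compatible with the law of large numbers on any closed null set of times.

**Theorem 3.2.** *Let Assumptions 2.1–2.2 hold, together with (a) and (b) for a continuous $v$. Take the inputs of Theorem 2.1. As $N,k\to\infty$ at arbitrary relative speeds, $\mathcal D_{N,k}\to0$ and*
$$
E\Big[\sup_{t\in[0,T]}W_1\Big(\frac1N\sum_{i=1}^N\delta_{\pi_tz_i^{N,k}},\int_0^1\mu_p\circ\pi_t^{-1}\,dp\Big)\Big]\to0 .\tag{7}
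$$
*In particular, this applies to the relabelled version of every system satisfying Assumptions 2.1–2.2.*

Both theorems are proved in Appendix B.

### B. Approximation of the SGD Algorithm

For (2), equation (6) requires only the first moments to cancel. Even this can be impossible with the original labels.

**Theorem 3.3.** *Suppose that (2) satisfies Assumption 2.1.*

*(i) If $\Sigma_1\ne0$ and the operator $f\mapsto\int_0^1A(\cdot,q)f(q)dq$ is injective on $L^2[0,1]$, then $\liminf_{N,k\to\infty}\mathcal D_{N,k}>0$ for all admissible inputs.*

*(ii) If $\Sigma_1$ is invertible, the relabelled algorithm has admissible inputs for which $\mathcal D_{N,k}\to0$. It has the same global cost function as (2).*

The proof is in Appendix B. For $A(p,q)=\min\{p,q\}$ and invertible $\Sigma_1$, both parts apply. So whether a graphon particle system can be approximated in mean square depends on its labelling, and not only on the graph limit.

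## IV. Conclusions

For an invertible diffusion coefficient that is $C^2$ in the state, an exact law of large numbers needs neither independence nor an extension of the Lebesgue interval. It can be achieved precisely when the observation times form a null set and the labels carry a uniform variable independent of the type. After relabelling, the resulting noise gives mean-square convergence of the discrete-time network, necessarily at the expense of the law of large numbers for whole paths. We have not obtained convergence rates, and the existence question remains open for degenerate or merely Lipschitz diffusion coefficients.

## Appendix A

*Proof of Lemma 2.1.* Let $b_p(t)$ and $H_p(t)$ be the coefficients of (4) along the solution. Their second moments are bounded uniformly in $t$ and $p$.

Put $\delta=2^{-l}T$. Let $\mathcal I_l$ consist of the convex hulls of the sets $S\cap[j\delta,(j+1)\delta]$ that have positive length. There are at most $T/\delta$ of them. They do not overlap, and their endpoints lie in $S$. Since $S$ is closed, their union $S_l$ satisfies $|S_l\triangle S|\to0$.

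Write $\Delta_I$ for the increment over $I$, and set
$$
Q_l(p,q)=\sum_{I\in\mathcal I_l}\Delta_Iz_p(\Delta_Iz_q)^{\mathsf T},\qquad g_{IJ}=\int_0^1(\Delta_Iz_p)^{\mathsf T}\Delta_Jz_p\,dp .
$$
By hypothesis, $g_{IJ}$ equals its expectation. Hence $g_{II}\le C\delta$. If $I$ precedes $J$, the martingale part of $\Delta_Jz_p$ does not contribute to the expectation, so $|g_{IJ}|\le C\delta^{3/2}$. Expanding the square gives, almost surely,

$$
\iint\|Q_l(p,q)\|^2dp\,dq=\sum_{I,J}g_{IJ}^2\le C\delta .\tag{A.1}
$$

Define
$$
M_p^l=\sum_{I\in\mathcal I_l}\big(\Delta_Iz_p-E[\Delta_Iz_p\mid\mathcal F_{\min I}]\big),\qquad M_p=\int_0^T1_S(t)H_p(t)\,dw_p(t).
$$
The difference $M_p^l-\int1_{S_l}H_p\,dw_p$ is a sum of orthogonal terms, each of $L^2$ norm at most $C\delta$. So $M_p^l\to M_p$ in $L^2(\Omega)$, uniformly in $p$. Because the filtration is common to all labels, orthogonality also gives
$$
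E[(M_p^l)^{\mathsf T}M_q^l]=E[\operatorname{Tr}Q_l(p,q)]+O(\delta).
$$

Joint measurability makes $p\mapsto z_p\in L^2(\Omega;\mathcal C_T^n)$ Bochner measurable. The same then holds for $M_p^l$, which is a bounded linear image of $z_p$, and for its limit $M_p$. By (A.1), $E[M_p^{\mathsf T}M_q]=0$ for almost every $(p,q)$. Therefore $E\|\int_DM_p\,dp\|^2=0$ for every Borel set $D$, and $M_p=0$ for almost every $p$. The Itô isometry completes the proof. ∎

The construction needs two lemmas, both under Assumptions 2.1–2.2. Fix $a\in[0,T)$ and a parameter
$$\kappa=(p,\eta,\zeta)\in[0,1]\times\mathcal C_T^n\times\mathbb R^n .$$
Consider (4) with the deterministic path $\eta$, started from $z(a)=\zeta$. We abbreviate its coefficients to $b(t,z)$ and $H(t,z)$, and its generator to $L_t$.

**Lemma A.1.** *For $t\in(a,T]$, the state $z(t)$ has a positive continuous density $\rho=\rho^a(\kappa;t,z)$. The score $\psi=\psi^a(\kappa;t,z)$, defined by*
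$$
\psi_j=\rho^{-1}\sum_{i=1}^n\partial_{z_i}(\rho H_{ij}),\qquad j=1,\dots,n,
$$
*is jointly continuous in $(\kappa,t,z)$. For each $\kappa$, $\nabla_z\psi$ is square integrable on compact subsets of $(a,T]\times\mathbb R^n$.*

*Proof.* Freeze the coefficients in time after $T$, and put $c=HH^{\mathsf T}$. The laws solve
$$
\partial_t\rho=\tfrac12\sum_{i,j}\partial_i\partial_j(c_{ij}\rho)-\operatorname{div}(b\rho).
$$
The matrix $c$ is locally uniformly elliptic and locally Lipschitz in $z$, and $b$ is locally bounded. Under these conditions the laws have a continuous density with $\nabla_z\rho\in L^r_{\rm loc}$ for all $r<\infty$ [16, Section 6.4].

Apply the parabolic Harnack inequality [17] to the divergence form of the equation. Since $\int\rho\,dz=1$ at every time, it shows that $\rho$ is positive. It also bounds $\rho$ locally, uniformly over compact sets of parameters.

Since $c$ is $C^2$ and $b$ is Lipschitz in $z$, the equation also has a nondivergence form, with continuous leading coefficients and locally bounded lower-order coefficients. The interior $L^r$ theory [18, Chapter IV] bounds $\partial_t\rho$ and $\nabla_z^2\rho$ in $L^r_{\rm loc}$, with the same uniformity. For $r>n+2$, the parabolic Sobolev embedding makes $\rho$ and $\nabla_z\rho$ locally bounded and equicontinuous.

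The laws are weakly continuous in $\kappa$, by the stability of Lipschitz equations. The Arzelà–Ascoli theorem now shows that $\rho$ and $\nabla_z\rho$ are jointly continuous. The assertions on $\psi$ follow from its formula. ∎

**Lemma A.2.** *Fix $a$, $\kappa$ and $a<t_1<t_2\le T$. Let $z(t_1)$ have density $\rho(t_1,\cdot)$, let $y(t_1)$ be uniform on $[0,2\pi)$, and let $(w,\tilde w)$ be a $2n$-dimensional Brownian motion started from zero at $t_1$. Suppose that these three objects are independent. On $[t_1,t_2]$ define*

$$
dz=b\,dt+H\,dw,\qquad dy=\psi(t,z)^{\mathsf T}d\tilde w,\qquad B(t)=\int_{t_1}^te^{\mathrm iy}(dw+\mathrm i\,d\tilde w).\tag{A.2}
$$

*Then $B$ is a $\mathbb C^n$-Brownian motion, and:*

*(i) for each $t\in[t_1,t_2]$, $z(t)$ is independent of the path $B$;*

*(ii) $w$ is almost surely a measurable function of $(z(t_1),y(t_1),B)$.*

*Proof.* The first assertion is Lévy's characterization.

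(i) Let $h:[t_1,t_2]\to\mathbb C^n$ be a deterministic step function, and put
$$
\mathcal E_h=\exp\Big(\operatorname{Re}\int\bar h^{\mathsf T}dB-\frac12\int\|h\|^2dt\Big).
$$
Write $e^{-\mathrm iy}h(t)=h_1(t,y)+\mathrm ih_2(t,y)$ with $h_1,h_2$ real, so that $\partial_yh_2=-h_1$. Under the measure $\mathcal E_h\,dP$, the processes $w$ and $\tilde w$ acquire the drifts $h_1$ and $h_2$. Hence $(z,y)$, with $y$ taken modulo $2\pi$, has the generator
$$
\mathcal G_t=L_t+\tfrac12\|\psi\|^2\partial_y^2+(Hh_1)^{\mathsf T}\nabla_z+\psi^{\mathsf T}h_2\,\partial_y .
$$
The martingale problem for $\mathcal G$ has at most one solution for each initial law. Indeed, $h_1$ and $h_2$ are bounded, so Girsanov's theorem reduces it to the first two equations of (A.2). The first is Lipschitz and the second is explicit.

By the definition of the score,

$$
\operatorname{div}_z(\rho Hh_1)+\partial_y(\rho\,\psi^{\mathsf T}h_2)=\rho\,\psi^{\mathsf T}h_1-\rho\,\psi^{\mathsf T}h_1=0 .\tag{A.3}
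$$

So $\nu_t=\rho(t,z)\,dz\,dy/2\pi$ solves the Fokker–Planck equation of $\mathcal G$, whatever $h$ is.

We now use the superposition principle [19, Theorem 2.5]. It states that a weakly continuous probability solution of a Fokker–Planck equation on a Euclidean space is the family of marginals of a solution of the martingale problem, provided the coefficients are integrable against it in space and time.

To obtain this integrability, choose a smooth $\chi>0$ on $\mathbb R^n$ with bounded first and second derivatives such that $\chi(z)(1+\|\psi(t,z)\|^2)\le1$ on $[t_1,t_2]\times\mathbb R^n$. This is possible because $\psi$ is locally bounded. The map $(z,y)\mapsto(z,\chi(z)e^{\mathrm iy})$ embeds the cylinder as a closed submanifold of $\mathbb R^{n+2}$. In these coordinates the coefficients of $\mathcal G$ are $O(1+\|z\|^2)$, hence integrable. The resulting continuous process stays on the submanifold. It therefore pulls back to a solution of the martingale problem for $\mathcal G$ with marginals $\nu_t$.

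By uniqueness, $z(t)$ has density $\rho(t,\cdot)$ under $\mathcal E_h\,dP$. That is, $E[f(z(t))\mathcal E_h]=E[f(z(t))]$ for all bounded Borel $f$. The variables $\mathcal E_h$ are total in $L^2(\sigma(B))$, which proves (i).

(ii) The pair $(z,y)$ is a weak solution of

$$
dz=b\,dt+H\operatorname{Re}(e^{-\mathrm iy}dB),\qquad dy=\psi^{\mathsf T}\operatorname{Im}(e^{-\mathrm iy}dB).\tag{A.4}
$$

By the Yamada–Watanabe theorem for a fixed initial law [20, Chapter 21], it suffices to prove pathwise uniqueness for this initial law. We use the maximal function method for Sobolev coefficients; see [21].

Let $(z,y)$ and $(z',y')$ solve (A.4) with the same $B$ and the same initial value. Each of $z$ and $z'$ solves the original Lipschitz equation for some Brownian motion, so each has the marginal densities $\rho(t,\cdot)$.

Fix $R$. By Lemma A.1, a multiple $g$ of the local maximal function of $\|\nabla_z\psi\|$ is square integrable on $[t_1,t_2]\times\{\|x\|\le R\}$. For almost every $t$,
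$$
\|\psi(t,x)-\psi(t,x')\|\le\big(g(t,x)+g(t,x')\big)\|x-x'\|,\qquad\|x\|,\|x'\|\le R .
$$
Stop when $z$ or $z'$ leaves this ball. Since $\rho$ is bounded there,
$$\Lambda(t)=\int_{t_1}^t\big(1+g(u,z(u))^2+g(u,z'(u))^2\big)du$$
is almost surely finite up to the stopping time. By Itô's formula, for a large constant $C_R$ the stopped process
$$e^{-C_R\Lambda}\big(\|z-z'\|^2+|y-y'|^2\big)$$
is a nonnegative local supermartingale starting from zero. It therefore vanishes. Letting $R\to\infty$ gives uniqueness. Finally, $w=\operatorname{Re}\int e^{-\mathrm iy}dB$. ∎

*Proof of Theorem 2.1.* **Necessity.** Taking $t=T$ in (5) gives the hypothesis of Lemma 2.1. As $H$ is invertible, $|S|=0$.

By Lemma A.1, the first coordinate $z_p^1(T)$ has a continuous distribution function. It depends only on the type, and we denote it by $\Phi_{\tau(p)}$. Fix one $\omega$ for which (5) holds. Then $v(p)=\Phi_{\tau(p)}(z_p^1(T,\omega))$ is uniform conditionally on $\tau$. This proves (b).

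**Sufficiency.** We first work with one particle and construct the common noise from its private noise. We then invert this construction.

*Step 1: the reference space.* Let $\theta$ be uniform on $\mathbb T$, and let $(w,\tilde w)$ be an independent $2n$-dimensional Brownian motion. Let $\{\mathcal H_t\}$ be their completed filtration, with $\theta$ known at time zero. From the digits of $\theta$, extract mutually independent variables $\vartheta_0$, uniform on $[0,1]$, and $\vartheta_{m,j}$ for $m,j\ge1$, uniform on $[0,2\pi)$.

The Blackwell–Dubins theorem [22] realizes all probability laws on a Polish space as functions of one uniform variable, in such a way that weak convergence becomes almost sure convergence. Use it to realize $(Z_p(0),\eta_p)$ as a function of $\vartheta_0$, with the prescribed product law. Let $Z_p$ solve (4) with these data and the Brownian motion $w$. By Assumption 2.1 and Grönwall's inequality, $p\mapsto(\eta_p,Z_p)$ is continuous in probability.

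For each component $(a,a')$ of $[0,T]\setminus S$, divide $(a,a']$ into the intervals
$$\big(a+2^{-l}(a'-a),\ a+2^{1-l}(a'-a)\big],\qquad l\ge1 .$$
Enumerate all these intervals as $J_1,J_2,\dots$. By (a), their total length is $T$. Divide $J_m$ into $r_m$ equal *cells*, where the integers $r_m$ will be chosen in Step 3.

On the $j$th cell $(t_1,t_2]$ of $J_m\subset(a,a']$, put
$$
\bar y(t)=\vartheta_{m,j},\qquad y_p(t)=\vartheta_{m,j}+\int_{t_1}^t\psi^a\big(p,\eta_p,Z_p(a);u,Z_p(u)\big)^{\mathsf T}d\tilde w(u).
$$
Set both processes to zero outside the cells, and define
$$
B_p(t)=\int_0^te^{\mathrm iy_p}(dw+\mathrm i\,d\tilde w).
$$
This is an $\mathcal H_t$-Brownian motion in $\mathbb C^n$, so it is independent of $\theta$.

By Lemma A.1, the integrand in $y_p$ is continuous in probability as a function of $p$, in the uniform norm on each $J_m$. By bounded convergence and Doob's inequality, $p\mapsto B_p$ is continuous in mean square. All these objects depend on $p$ only through $\tau(p)$.

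*Step 2: for every $t$, $\pi_tZ_p$ is independent of $B_p$.* The increments of $B_p$ after $t$ are independent of $\mathcal H_t$, and the cells have full measure. It therefore suffices to consider finitely many points of $S\cap[0,t]$, and the increments of $B_p$ on finitely many cells, truncated at $t$.

Let $0=u_0<\dots<u_L=t$ list these points, the endpoints of these cells, and the left endpoints of the corresponding components of $[0,T]\setminus S$. Put
$$
Y_j^S=\big(\eta_p,(Z_p(u_i))_{i\le j,\ u_i\in S}\big),\qquad Y_j=\big(Y_j^S,Z_p(u_j)\big).
$$
Let $\beta_j$ collect the increments of $B_p$ on the chosen cells up to time $u_j$. We show by induction that $Y_j$ is independent of $\beta_j$. This is trivial for $j=0$.

Suppose first that $(u_j,u_{j+1}]$ is not a chosen cell. Then $\beta_{j+1}=\beta_j$. Moreover, $Y_{j+1}$ is a function of $Y_j$ and of increments of $w$ that are independent of $\mathcal H_{u_j}$. The claim follows.

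Suppose now that it is a chosen cell, lying in $(a,a']$, and let $\beta$ denote the increments of $B_p$ on it. The triple $(Y_j^S,Z_p(u_{j+1}),\beta)$ is a function of $Y_j$, the angle of this cell, and the increments of $(w,\tilde w)$ on it. The last two are jointly independent of $(Y_j,\beta_j)$. So the triple is independent of $\beta_j$.

The variable $Y_j^S$ is $\mathcal H_a$-measurable and determines $\kappa=(p,\eta_p,Z_p(a))$. Conditionally on $Y_j^S$, the state $Z_p(u_j)$ has density $\rho^a(\kappa;u_j,\cdot)$, and the hypotheses of Lemma A.2 hold. Under this conditioning, $\beta$ is a Brownian motion independent of $Z_p(u_{j+1})$. Hence $Y_{j+1}$, $\beta$ and $\beta_j$ are mutually independent, which completes the induction.

*Step 3: for a suitable sequence $(r_m)$ and every $p$, $w$ is a function of $(\theta,B_p)$.* Put $O_m=J_1\cup\dots\cup J_m$ and
$$
B_p^m=\int_0^\cdot1_{O_m}dB_p,\qquad w^m=\int_0^\cdot1_{O_m^c}dw,\qquad X_p^m=(\theta,B_p^m,w^m).
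$$
The variable $X_p^m$ involves only $r_1,\dots,r_m$.

We claim that $X_p^m$ determines $w$. Move forward in time through the finitely many cells of $O_m$ and the intervals between them. Between the cells, the increments of $w$ are those of $w^m$. At the start of a cell, $\theta$ and the past of $w$ determine $\kappa$, the current state and the new angle. Lemma A.2 (ii), applied conditionally on $\kappa$, then determines $w$ on that cell.

Consequently, the quantity
$$
d_m(p,K)=\inf\big\{E\|w-\phi(X_p^m)\|_{*,T}:\ \phi\text{ is bounded and }K\text{-Lipschitz}\big\}
$$
decreases to zero as $K\to\infty$. It is upper semicontinuous in $p$, because $X_p^m$ is continuous in probability. By Dini's theorem, there is $K_m\ge1$, depending only on $r_1,\dots,r_m$, such that

$$
\sup_pd_m(p,K_m)<2^{-m}.\tag{A.5}
$$

Next put
$$\varepsilon_l=\sup_pE\int_{J_l}|e^{\mathrm iy_p}-e^{\mathrm i\bar y}|^2dt .$$
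Let $R_{l,p}$ be the supremum on $J_l$ of the norm of the integrand in $y_p$. The family $\{R_{l,p}\}_p$ is tight, by continuity in probability. Given $(\theta,w)$, the difference $y_p(t)-\bar y(t)$ is centred Gaussian, with variance at most $R_{l,p}^2T/r_l$ for $t\in J_l$. Therefore
$$
\varepsilon_l\le T\sup_pE\big[\min\{4,R_{l,p}^2T/r_l\}\big]\to0\qquad\text{as }r_l\to\infty .
$$
Take $r_1=1$, and choose $r_2,r_3,\dots$ successively so that

$$
4n\,\varepsilon_l\,\max_{m<l}K_m^2\le4^{-l}.\tag{A.6}
$$

The process $\hat w_p^m=\operatorname{Re}\int_0^\cdot1_{O_m^c}e^{-\mathrm i\bar y}dB_p$ is a function of $(\theta,B_p)$. The same formula with $y_p$ in place of $\bar y$ gives $w^m$. By Doob's inequality, condition (a) and (A.6),
$$
K_m^2\,E\|w^m-\hat w_p^m\|_{*,T}^2\le4nK_m^2\sum_{l>m}\varepsilon_l\le4^{-m}.
$$
For a function $\phi$ supplied by (A.5), it follows that
$$E\|w-\phi(\theta,B_p^m,\hat w_p^m)\|_{*,T}\le2^{1-m}.$$
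Thus $w$ is an $L^1$ limit of functions of $(\theta,B_p)$, and so is itself such a function.

This function is nonanticipative. The future increments of $B_p$ are independent of $\mathcal H_t$, so
$$w(t)=E[w(t)\mid\theta,B_p]=E[w(t)\mid\theta,\ B_p(u),u\le t].$$
Hence $w$ is a Brownian motion of the completed filtration of $(\theta,B_p)$.

*Step 4: assembling the continuum.* By Step 3, $(\eta_p,w,Z_p)=\Psi_p(\theta,B_p)$ for a Borel map $\Psi_p$. The law $\gamma$ of $(\theta,B_p)$ is the product of Lebesgue measure and Wiener measure, and does not depend on $p$.

The map $p\mapsto\Psi_p$ is continuous in $\gamma$-measure. To see this, let $\phi$ be continuous. By Step 1,
$$\int\min\{1,\|\Psi_q-\phi\|_{*,T}\}\,d\gamma\to\int\min\{1,\|\Psi_p-\phi\|_{*,T}\}\,d\gamma\qquad\text{as }q\to p,$$
and $\phi$ can be chosen to make the right side arbitrarily small.

Since $\tau$ is a quotient map, $\Psi_p$ defines a process indexed by the compact space $\mathsf X$ that is continuous in measure. Let $\Psi(x,\theta,B)$ be a jointly Borel modification, and let $\Psi^z$ be its last component.

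Now take a uniform variable $U$ on $\mathbb T$ and an independent $\mathbb C^n$-Brownian motion $B$, with completed filtration $\{\mathcal F_t\}$. Define
$$
(\eta_p,w_p,z_p)=\Psi\big(\tau(p),\,v(p)+U,\,B\big).
$$
For each $p$, the pair $(v(p)+U,B)$ has law $\gamma$ and generates $\{\mathcal F_t\}$. So the inputs are admissible, $z_p$ solves (4), and the family is jointly measurable. If $v$ is continuous, continuity in probability follows from that of $\Psi_p$ and from the continuity of translations in measure.

Finally, let $f$ be bounded and continuous, and let $\lambda$ be the law of $\tau$. By (b),
$$
\int_0^1f(\tau(p),\pi_tz_p)\,dp=\int_{\mathsf X}\int_{\mathbb T}f\big(x,\pi_t\Psi^z(x,\theta,B)\big)\,d\theta\,\lambda(dx).
$$
For $x=\tau(p)$, the inner integral is the conditional expectation of $f(x,\pi_tZ_p)$ given $B_p=B$. By Step 2, it is almost surely equal to $E[f(x,\pi_tZ_p)]$. Apply Fubini's theorem for a countable determining class of functions $f$ and a countable dense set of times. This gives (5) at those times. Both sides of (5) are weakly continuous in $t$, so it holds at all times simultaneously. ∎

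## Appendix B

We use the following observation twice. Suppose that $\mathcal D_{N,k}\to0$ along a sequence. Then $\hat z^{N,k}$ is Cauchy in $L^2([0,1]\times\Omega;\mathcal C_T^n)$. Along a subsequence, it also converges to $z_p$ in $L^2(\Omega;\mathcal C_T^n)$ for almost every $p$. So the solution is measurable, and

$$
\hat z^{N,k}\to z\quad\text{in }L^2([0,1]\times\Omega;\mathcal C_T^n).\tag{B.1}
$$

*Proof of Theorem 3.1.* Coupling the paths that carry the same label gives

$$
W_1\Big(\frac1N\sum_{i=1}^N\delta_{z_i^{N,k}},\int_0^1\delta_{z_p}dp\Big)\le\int_0^1\|\hat z_p^{N,k}-z_p\|_{*,T}\,dp .\tag{B.2}
$$

By (B.1), the right side tends to zero in mean. Since $\mathcal W_{N,k}\to0$ as well, $\int_0^1\delta_{z_p}dp=\int_0^1\mu_p\,dp$ almost surely. Lemma 2.1 with $S=[0,T]$ gives the conclusion. ∎

*Proof of Theorem 3.2.* Put
$$\varphi(t,p,q)=A(p,q)F(t,p,q,z_q(t),z_p(t)),$$
and let $G_p(t)$ and $H_p(t)$ be the other two coefficients along the solution. By Theorem 2.1, these random variables are jointly continuous in probability in time and labels. Their moments of order $2+\upsilon$ are bounded, so they are uniformly continuous as maps into $L^2(\Omega)$. Therefore
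$$
\begin{aligned}
\epsilon_{N,k}=\sup_{t,p}E\Big[&\Big\|\frac1N\sum_{j=1}^N\varphi\big(\underline t,p,\tfrac jN\big)-\int_0^1\varphi(t,p,q)dq\Big\|^2\\
&+\|G_p(\underline t)-G_p(t)\|^2+\|H_p(\underline t)-H_p(t)\|^2\Big]
\end{aligned}
$$
tends to zero as $N,k\to\infty$.

Let $e(t)=\max_iE[\sup_{u\le t}\|z_i^{N,k}(u)-z_{i/N}(u)\|^2]$, which is finite. Subtract (6) at $p=i/N$ from (3). The Lipschitz conditions, Jensen's inequality and Doob's inequality give
$$
e(t)\le C\epsilon_{N,k}+C\int_0^te(u)\,du ,
$$
with $C$ independent of $N$ and $k$. By Grönwall's inequality, $e(T)\to0$.

The map $p\mapsto z_p$ is uniformly continuous into $L^2(\Omega;\mathcal C_T^n)$, again by the moment bound. Hence
$$
\mathcal D_{N,k}\le2e(T)+2\sup_{|p-q|\le1/N}E\|z_p-z_q\|_{*,T}^2\to0 .
$$
Each $\pi_t$ is 1-Lipschitz. By (5), the supremum in (7) is therefore at most the right side of (B.2), which proves (7). ∎

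*Proof of Theorem 3.3.* (i) Suppose that $\mathcal D_{N,k}\to0$ along a sequence with $N,k\to\infty$. By (B.1) and Assumption 2.1, the drift of $\hat z_p^{N,k}$ converges in $L^2(dp\,dt\,dP)$ to
$$
\tilde b_p(t)=\alpha_1(t)\int_0^1A(p,q)\big(z_q(t)-z_p(t)\big)dq-\alpha_2(t)\nabla_zV(p,z_p(t)).
$$
For almost every $p$, the process $z_p-z_p(0)-\int_0^\cdot\tilde b_p\,dt$ is then an $L^2$ limit of $\mathcal F_t$-martingales along a subsequence. So it is a martingale. Comparing with (2), we find that
$$
\int_0^t\alpha_1(u)\int_0^1A(p,q)\big(z_q(u)-E[z_q(u)]\big)dq\,du
$$
is a continuous martingale of finite variation starting from zero. It therefore vanishes.

Since $\alpha_1>0$ and the operator is injective, the path $z_q$ is deterministic for almost every $q$. Lemma 2.1 with $S=[0,T]$ then gives $\Sigma_1=0$, a contradiction.

(ii) Assumption 2.2 holds for $H=-\alpha_2(t)\Sigma_1$. Apply Remark 2.1 and Theorem 3.2 with $S=\{0,T\}$. Since $\tau$ preserves Lebesgue measure, $\int_0^1V(\tau(p),z)dp=\int_0^1V(p,z)dp$. ∎
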